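# Trust Concentration: A Sharp Threshold for Monotone Coordinate-Wise Federated Updates under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimizers such as Local Adam and FedACT let each client rescale each coordinate before averaging. This is known to bias the solution. We ask whether training still settles anywhere, for $N$ smooth strongly convex clients with exact gradients, full participation and no weight decay. To every symmetric monotone coordinate-wise rule we attach a number $\chi\in[1,\sqrt N]$, its ***trust concentration***. If the condition number $\kappa$ is below $(\chi+1)/(\chi-1)$, the update vanishes at a unique point, which can be found to accuracy $\zeta$ in $O(\log(1/\zeta))$ rounds. Above this threshold, finding such a point to a fixed accuracy in dimension $d$ takes $2^{\Omega(d/N)}$ bits in the worst case, for every protocol.

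For Local Adam with odd $N$ and moments reset each round, the threshold is $(\sqrt N+1)/(\sqrt N-1)$, and it also governs the iterates. Below it, they converge under standard decreasing step sizes. Above it, on suitable instances and for all small step sizes, they approximately follow any prescribed inward-pointing Lipschitz vector field, and can circle forever. Making the update small is then PPAD-hard even for quadratic losses. FedACT with trust ratio $1/2$ and guidance at most $1/2$ can likewise follow any such field when $\kappa>9$ and $N$ is a multiple of ten.

## 1 Introduction

Adaptive local optimizers are now common in federated training. FedACT (Li et al. 2026) is a recent example. Each client mixes its AdamW direction with a global correction, amplifies the coordinates that agree best with its own gradient, and attenuates the others.

The theory of such methods describes heterogeneity mainly as a source of bias. Wang et al. (2021) assume that the local maps contract, and show that training then converges to a shifted solution. For fixed trust parameters, Li et al. (2026) bound the average gradient norm up to a nonvanishing term, which they remove only by letting the modulation vanish.

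These results leave open ***whether there is a shifted solution that training can reach***. A neighborhood bound allows the iterates to converge, to cycle, or to wander. The difference matters, because step-size decay and server-side optimizers are expected to bring training to rest. We therefore ask: ***when clients weight coordinates differently, under what conditions can the aggregated update be driven to zero?***

For monotone rules on strongly convex problems, one number decides the answer. Throughout, gradients are exact, all clients participate, and there is no weight decay. Our contributions are as follows.

- We define the **trust concentration** $\chi$ of a symmetric monotone coordinate-wise rule. We prove that the worst-case cost of finding a point where its update vanishes jumps at condition number $(\chi+1)/(\chi-1)$, from logarithmically many rounds to exponentially many bits. The threshold is finite unless the rule has the same zeros as the mean, up to a shift.
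- For **Local Adam** with reset moments and odd $N$, we show that $(\sqrt N+1)/(\sqrt N-1)$ is also the threshold for convergence of the actual iterates under small decreasing step sizes. Above it, the dynamics can approximate arbitrary inward-pointing Lipschitz flows, and finding a small update is PPAD-hard for quadratic clients. With 101 clients the threshold is about $1.22$.
- We prove the same simulation result for **FedACT**, including its ranking step, global correction and second-moment synchronization. It holds at the default trust parameters when $\kappa>9$ and $N$ is a multiple of ten. We do not claim that $9$ is the smallest such value.

## 2 Related Work

**Fixed Points of Local Training.** FedAvg (McMahan et al. 2017) can converge to a point other than the minimizer. Malinovsky et al. (2020) study it as an average of local operators. On quadratics it minimizes a surrogate loss (Charles and Konečný 2021), and Wang (2026) studies the resulting trade-off between bias and conditioning. Closest in spirit is the work of Charles and Rush (2022), who show that the FedAvg field need not be a gradient field. On smooth strongly convex clients with small steps, however, FedAvg is still a contraction.

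**Adaptive and Coordinate-Wise Updates.** Chen, Li, and Li (2020) give an example in which client-specific adaptive rates prevent convergence to a stationary point. Wang et al. (2021) quantify the inconsistency, and Liu et al. (2026) address it by aligning preconditioners. Coordinate-wise medians and trimmed means (Yin et al. 2018) raise similar issues, and Chen et al. (2020) analyze the bias of median and sign aggregation. FedACT draws its modulation from cautious optimizers (Liang et al. 2024) and MGUP (Chang and Yuan 2026). The guarantees in this line of work are measured against the training objective. Our lower bounds concern a more modest target, namely the points at which the rule itself would stop.

**Games and Fixed-Point Complexity.** Our positive results follow the theory of monotone games (Rosen 1965). The Lyapunov function adapts the gap function of Nikaidô and Isoda (1955); see also Hofbauer and Sandholm (2009). Placing arbitrary dynamics on an attracting set is an idea of Smale (1976), and Andrade, Frongillo, and Piliouras (2021) prove universality for learning in matrix games. Our hardness proofs reduce from the communication problem for Brouwer fixed points (Roughgarden and Weinstein 2016; Babichenko and Rubinstein 2017; Ganor, Karthik, and Pálvölgyi 2021) and from Pure-Circuit (Deligkas et al. 2022). The new step is to realize these objects with strongly convex clients as soon as the contraction bound fails.

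## 3 Motivation: From Biased Minimization to a Game

**Observation 1: Local gradient descent is biased, but it settles.** A small gradient step on a smooth strongly convex loss is a contraction. Compositions and averages of contractions are contractions. Hence FedAvg converges under any amount of heterogeneity.

**Observation 2: Coordinate-wise rules assign coordinates to clients.** Suppose three Adam clients have a large positive, a large negative and a small gradient in some coordinate. The first two normalized updates nearly cancel, so the third client controls that coordinate. Another coordinate may be controlled by another client. Each client then minimizes its own loss over its own coordinates, which is a game.

**Observation 3: Uneven weights amplify coupling.** Suppose every coordinate combines the clients using some permutation of a probability vector $w$. Let the diagonal matrix $W_i$ hold the weights of client $i$. Cauchy–Schwarz in each coordinate gives

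$$\Big\|\sum_i W_iv_i\Big\|\le \sqrt N\,\|w\|\,\max_i\|v_i\|. \tag{1}$$

The factor $\sqrt N\|w\|$ equals one only for uniform weights. We will show that strongly convex clients can exploit this factor in full.

## 4 Methodology: Trust Concentration

### 4.1 From Client Gradients to Rest Points

There are $N\ge2$ clients with differentiable losses $f_i:\mathbb R^d\to\mathbb R$. Unmarked norms are Euclidean for vectors and Frobenius for arrays of parameters. For $\kappa\ge1$, put $\delta=(\kappa-1)/(\kappa+1)$.

An instance has *condition number at most $\kappa$* if, for some positive diagonal matrix $D$, the maps $U_i(x)=\nabla f_i(x)-Dx$ satisfy

$$\|U_i(x)-U_i(x')\|_{D^{-1}}\le\delta\|x-x'\|_D,\qquad \|v\|_D^2=\langle v,Dv\rangle. \tag{2}$$

For twice differentiable losses, this means $(1-\delta)D\preceq\nabla^2f_i\preceq(1+\delta)D$. Our positive results allow any $D$, and our hard instances have $D=I$. We assume no bound on the differences between client gradients.

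**Definition 1 (Monotone rule).** A *monotone rule* is a continuous symmetric function $A:\mathbb R^N\to\mathbb R$, nondecreasing in each argument, such that $A(g-t\mathbf 1)=0$ has exactly one solution $t=T(g)$ for every $g$.

The rule defines an update field $F$ and a residual field $\mathcal T$:

$$F_j(x)=A\big((\partial_jf_i(x))_i\big),\qquad \mathcal T_j(x)=T\big((\partial_jf_i(x))_i\big).$$

The two fields have the same zeros, which we call *rest points*.

### 4.2 Trust Concentration and Its Threshold

Wherever $T$ is differentiable, $\nabla T$ is a probability vector (Lemma 1). It records the influence of each client on the coordinate. We define

$$\chi(A)=\sqrt N\,\sup_g\|\nabla T(g)\|,\qquad \kappa^\star(A)=\frac{\chi(A)+1}{\chi(A)-1},\qquad \kappa_N=\frac{\sqrt N+1}{\sqrt N-1}.$$

Thus $\kappa<\kappa^\star$ exactly when $\delta\chi<1$. We have $\kappa^\star=\infty$ exactly when $T$ is the mean plus a constant.

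**Special cases.** Appendix A verifies the values in Table 1. The *Adam rule* averages $\psi(g_i)$, where $\psi(t)=t/(|t|+\epsilon)$ and $\epsilon>0$. The *soft trust rule* with ratio $\tau\in(0,1)$ instead averages the continuous odd function with slope $\tau$ on $[-1,1]$ and slope $1/\tau$ elsewhere.

| Rule | $\chi$ | $\kappa^\star$ |
|---|---|---|
| Mean | $1$ | $\infty$ |
| Adam rule or median, odd $N$ | $\sqrt N$ | $\kappa_N$ |
| Trimmed mean keeping the middle $n<N$ values | $\sqrt{N/n}$ | $\frac{\sqrt N+\sqrt n}{\sqrt N-\sqrt n}$ |
| Soft trust, $\frac{N\tau^2}{1+\tau^2}$ an even integer | $\frac{1+\tau^2}{2\tau}$ | $\big(\frac{1+\tau}{1-\tau}\big)^2$ |

*Table 1: Trust concentration and threshold of several rules.*

### 4.3 The Algorithms

Both algorithms use $K\ge1$ local steps, parameters $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$, and step size $\eta_r$ in round $r=0,1,\dots$. Clients start from $x^r$, and $x^{r+1}$ is the average of their final models.

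**Local Adam** runs bias-corrected Adam with both moments reset in each round. Its update equals $-K\eta_rF(x^r)$ up to $O(\eta_r^2)$, where $F$ is the field of the Adam rule (Lemma 3).

**FedACT** is Algorithm 1 of Li et al. (2026). The first moment is reset in each round. The second moment starts from the clients' average in the previous round, and from zero initially. At local step $k$, the two moments are divided by $1-\beta_1^k$ and $1-\beta_2^{rK+k}$ to give $\hat m$ and $\hat v$. A client with gradient $g$ forms

$$u=(1-\rho)\frac{\hat m}{\sqrt{\hat v}+\epsilon}+\rho\Delta^{r-1}$$

and moves by $-\eta_r\,\phi\odot u$. Here $\phi_j=1/\tau$ on the $\lfloor\tau d\rfloor$ coordinates with the largest scores $u_jg_j$, and $\phi_j=\tau$ elsewhere. The server sets $\Delta^r=(x^r-x^{r+1})/(K\eta_r)$, with $\Delta^{-1}=0$. The defaults are $\tau=\rho=1/2$. The ranking couples coordinates, so FedACT falls outside Definition 1 and we treat it directly.

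## 5 Convergence Analysis

All proofs are in the appendices. We begin below the threshold.

**Theorem 1 (Convergence below the threshold).** *Consider an instance with condition number at most $\kappa$.*

*(a) If $A$ is a monotone rule and $\kappa<\kappa^\star(A)$, there is a unique rest point $x^\circ$. The iteration $x^{r+1}=x^r-D^{-1}\mathcal T(x^r)$ uses one round per step and satisfies*
$$\|x^r-x^\circ\|_D\le(\delta\chi)^r\|x^0-x^\circ\|_D .$$

*(b) If $\kappa<\kappa_N$, $\sum_r\eta_r=\infty$ and $\sum_r\eta_r^2<\infty$, then Local Adam converges from every initial model to the unique rest point of the Adam rule.*

At $\kappa=\kappa^\star$, the map in (a) is nonexpansive. If a rest point exists, Halpern's iteration then has residual $O(1/r)$ (Lieder 2021).

To describe what happens above the threshold, we use the following notion.

**Definition 2 (Universality).** An algorithm is *universal at $\kappa$* if the following holds. Let $V$ be any Lipschitz vector field on any $\mathbb R^m$ with $\langle V(y),y\rangle<0$ for $\|y\|=1$. Let $\|y_{\rm in}\|<1$ and $\theta>0$. Then there are an instance with $D=I$ and condition number at most $\kappa$, a nonempty open set of initial models, a linear map $\Pi$, and constants $h,\bar\eta>0$ and $r_0\ge0$ with this property. For every initial model in the set and all step sizes $0<\eta_r\le\bar\eta$, the points $y^r=\Pi x^r$ satisfy $\|y^{r_0}-y_{\rm in}\|\le\theta$ and

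$$\|y^r\|\le1,\qquad \Big\|\frac{y^{r+1}-y^r}{h\eta_r}-V(y^r)\Big\|\le\theta\qquad\text{for all }r\ge r_0. \tag{3}$$

In words, the algorithm runs an approximate Euler scheme for $V$ forever.

**Theorem 2 (Universality above the threshold).** *The following algorithms are universal at $\kappa$.*

*(a) The iteration $x^{r+1}=x^r-\eta_rF(x^r)$, if $\kappa>\kappa^\star(A)$ and the monotone rule $A$ is $C^1$ with positive partial derivatives, or equals $T$, or appears in Table 1.*

*(b) Local Adam, if $N\ge3$ is odd and $\kappa>\kappa_N$.*

*(c) FedACT with $\tau=1/2$ and $0\le\rho\le1/2$, if $N$ is a multiple of ten and $\kappa>9$.*

*In each case there are an instance, a nonempty open set of initial models, and $\bar\eta>0$ such that the iterates fail to converge for every schedule with $0<\eta_r\le\bar\eta$ and $\sum_r\eta_r=\infty$.*

Theorems 1(b) and 2(b) together locate the convergence threshold of Local Adam for odd $N$. The next result shows that a better server algorithm cannot find the rest points efficiently either. We allow clients unlimited computation and arbitrary messages, and the server has no data of its own.

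**Theorem 3 (Exponential communication above the threshold).** *Let $A$ be a monotone rule and $\kappa>\kappa^\star(A)$. There are constants $\zeta_0,G>0$, depending only on $A$ and $\kappa$, and an absolute constant $c>0$, such that the following holds for all large $d$.*

*Consider the instances with $D=I$, condition number at most $\kappa$, $\|\nabla f_i(0)\|_\infty\le G$, and a rest point in the unit ball. Suppose a randomized protocol outputs $x$ with $\|\mathcal T(x)\|\le\zeta_0$ with probability at least $2/3$ on each of them. Then the clients send at least $2^{cd/N}$ bits in the worst case.*

*For the Adam rule with odd $N$, the same holds with $F$ in place of $\mathcal T$.*

For $\kappa<\kappa^\star$, Theorem 1(a) solves the same problem to accuracy $\zeta$ in $O(\log(1/\zeta))$ rounds. A contraction tolerates rounding, so $O(d\log(d/\zeta))$ bits per message suffice. Minimizing the average loss takes logarithmically many rounds for every fixed $\kappa$. The exponential cost therefore comes from the rule.

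For the Adam rule, hardness already appears in least squares. Its field has entries in $(-1,1)$, so the accuracy below is a fixed fraction of a full update.

**Theorem 4 (Quadratic clients).** *Fix odd $N\ge3$, $\kappa>\kappa_N$ and rational $\epsilon>0$, and let $F$ be the field of the Adam rule. Given $N$ rational quadratic losses with Hessian eigenvalues in $[1-\delta,1+\delta]$, it is PPAD-hard to find $x$ with $\|F(x)\|_\infty\le1/(2N)$, even when a rest point is promised to exist.*

## 6 Conclusion

Client-specific coordinate weights change the kind of problem that federated training solves. For monotone rules on smooth strongly convex clients, trust concentration determines where this change becomes severe. Below the threshold, a unique rest point exists and is easy to find. Above it, finding one can require exponential communication, and Local Adam with an odd number of clients can circle forever. FedACT can also circle forever at a modest condition number. Within the monotone class, the only rules that stay tractable at every condition number are those with the zeros of the mean, up to a shift.

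## Appendix A: Details of the Rules

**Lemma 1 (Basic properties).** *For a monotone rule, $T$ is symmetric and nondecreasing, and $T(g+t\mathbf 1)=T(g)+t$. Its gradient is a probability vector wherever it exists. Moreover $1\le\chi\le\sqrt N$, and*

$$|T(g)-T(g')|\le\frac{\chi}{\sqrt N}\|g-g'\|. \tag{4}$$

*The supremum defining $\chi$ may be restricted to zeros of $T$. Finally, $\chi=1$ exactly when $T$ is the mean plus a constant.*

*Proof.* Symmetry and the shift identity follow from uniqueness in Definition 1. If $g\le g'$, then $A(g'-T(g)\mathbf 1)\ge0$, so $T(g')\ge T(g)$. These properties give $|T(g)-T(g')|\le\|g-g'\|_\infty$. By Rademacher's theorem, $T$ is differentiable almost everywhere and its Lipschitz constant is $\sup\|\nabla T\|$. This proves (4).

Monotonicity makes the partial derivatives nonnegative, and the shift identity makes them sum to one. It also shows that the gradient at $g$ equals the gradient at the zero $g-T(g)\mathbf 1$. A probability vector has norm in $[N^{-1/2},1]$, and only the uniform vector attains the minimum. ∎

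**Verification of Table 1.** For medians and trimmed means, $A=T$, and almost everywhere the gradient is uniform on the retained entries.

For the Adam rule, $\nabla T$ at a zero is proportional to $(\psi'(g_i))_i$. Take one entry equal to zero, and split the others equally between $\Gamma$ and $-\Gamma$. As $\Gamma\to\infty$, the gradient tends to a basis vector.

For soft trust, subtracting the equations for $T(g)$ and $T(g')$ gives $T(g)-T(g')=\sum_ia_i(g_i-g_i')/\sum_ia_i$, with secant slopes $a_i\in[\tau,1/\tau]$. Let $\bar a$ be their mean. Averaging $(a_i-\tau)(a_i-1/\tau)\le0$ gives the Kantorovich bound

$$\frac1N\sum_ia_i^2\le(\tau+\tau^{-1})\bar a-1\le\tfrac14(\tau+\tau^{-1})^2\bar a^2 .$$

Equality holds for the derivatives at a zero that has $N\tau^2/(1+\tau^2)$ entries split equally between $\pm2$ and all other entries zero.

**Lemma 2 (The Adam rule and the median).** *Let $N$ be odd and let $A$ be the Adam rule. If $|A(g)|\le1/(2N)$, then*
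$$|\operatorname{med}g|\le N\epsilon,\qquad |T(g)|\le N(N+1)^2\epsilon\,|A(g)|.$$
*Moreover $|T(g)-\operatorname{med}g|\le N\epsilon$ for every $g$.*

*Proof.* If $\operatorname{med}g>N\epsilon$, then $(N+1)/2$ of the values $\psi(g_i)$ exceed $N/(N+1)$, and the others exceed $-1$. Hence $NA(g)>1/2$. The negative case is symmetric. This proves the first bound, and applying it to $g-T(g)\mathbf 1$ gives the last claim.

On the segment from $g-T(g)\mathbf 1$ to $g$, monotonicity gives $|A|\le1/(2N)$. So the derivative of $A$ along $\mathbf 1$ is at least $\psi'(N\epsilon)/N=1/(N(N+1)^2\epsilon)$ there. Integrating gives the second bound. ∎

**Lemma 3 (One round of Local Adam).** *On a fixed instance, Local Adam satisfies $x^{r+1}=x^r-K\eta_r\big(F(x^r)+O(\eta_r)\big)$, uniformly in $x^r$.*

*Proof.* In each coordinate, $\hat m$ is a convex combination of at most $K$ gradients. Also, $\hat v$ is a convex combination of their squares, with weights bounded below. Hence every Adam direction is bounded by a constant.

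It follows that all local gradients in the round are within $O(\eta_r)$ of the initial value $g$. Therefore $\hat m=g+O(\eta_r)$ and $\sqrt{\hat v}=|g|+O(\eta_r)$. The claim follows from

$$\Big|\frac{\hat m}{\sqrt{\hat v}+\epsilon}-\psi(g)\Big|\le\frac{|\hat m-g|+\big|\sqrt{\hat v}-|g|\big|}{\epsilon}.\qquad∎$$

## Appendix B: Convergence below the Threshold

*Proof of Theorem 1(a).* By the shift identity, the $j$-th entry of $x-D^{-1}\mathcal T(x)$ is $-D_{jj}^{-1}T\big((U_{ij}(x))_i\big)$. By (4) and (2), the squared $D$-distance between the images of $x$ and $x'$ is at most

$$\frac{\chi^2}{N}\sum_i\|U_i(x)-U_i(x')\|_{D^{-1}}^2\le\chi^2\delta^2\|x-x'\|_D^2 .$$

Banach's fixed-point theorem applies. ∎

*Proof of Theorem 1(b).* We have $\delta\sqrt N<1$, so part (a) gives a unique rest point $x^\circ$. Let $\Psi'=\psi$. Then $\Psi$ is strictly convex and $\Psi''\le1/\epsilon$. Define

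$$\mathcal G(g)=\frac1N\sum_i\Psi(g_i)-\min_t\frac1N\sum_i\Psi(g_i-t),\qquad \mathcal E(x)=\sum_j\mathcal G\big((\partial_jf_i(x))_i\big).$$

The minimum is attained only at $t=T(g)$. Thus $\mathcal E$ is continuous, nonnegative, and zero only at $x^\circ$.

The minimum is a convex function of $g$, with subgradient $(\psi(g_i-T(g))/N)_i$. Hence

$$\mathcal G(g+h)\le\mathcal G(g)+\sum_ia_ih_i+\frac{\|h\|^2}{2N\epsilon},\qquad a_i=\frac{\psi(g_i)-\psi(g_i-T(g))}{N}.$$

The numbers $a_i$ have a common sign and sum to $A(g)$. Therefore $\sum_ia_i^2\le A(g)^2$.

A move by $v$ changes the gradient of client $i$ by $Dv+U_i(x+v)-U_i(x)$. Summing over coordinates and using Cauchy–Schwarz and (2), we obtain

$$\mathcal E(x+v)\le\mathcal E(x)+\langle F(x),Dv\rangle+\delta\sqrt N\,\|F(x)\|_D\|v\|_D+O(\|v\|^2).$$

Since $F$ is bounded, Lemma 3 gives

$$\mathcal E(x^{r+1})\le\mathcal E(x^r)-K\eta_r(1-\delta\sqrt N)\|F(x^r)\|_D^2+O(\eta_r^2).$$

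So $\mathcal E(x^r)$ converges, and $F(x^r)\to0$ along a subsequence.

This subsequence is bounded. Indeed, $|A(g)|\le1/2$ implies $\min_ig_i\le\epsilon$ and $\max_ig_i\ge-\epsilon$. Hence $\|F(x)\|_\infty\le1/2$ implies $D_{jj}|x_j|\le\epsilon+\max_i|U_{ij}(x)|$ for all $j$. By (2), this gives $\|x\|_D\le O(1)+\delta\sqrt N\|x\|_D$.

Thus $x^\circ$ is a limit point, and $\mathcal E(x^r)\to0$. The increments of $x^r$ tend to zero. If the sequence did not converge, it would visit some compact annulus around $x^\circ$ infinitely often. This is impossible, since $\mathcal E$ has a positive minimum on the annulus. ∎

## Appendix C: The Construction above the Threshold

### An Amplifier Made of Reflections

Index clients and rows by $\mathbb Z_N$. Fix a probability vector $w$ with $\chi_w:=\sqrt N\|w\|>1$. Define

$$e=\frac{\mathbf 1}{\sqrt N},\qquad W_i=\operatorname{diag}(w_{i-j})_{j\in\mathbb Z_N},\qquad u_i=\frac{N}{\chi_w}W_ie .$$

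Then $\sum_iW_i=I$ and $\sum_iW_i^2=\|w\|^2I$. Each $u_i$ is a unit vector with $\langle u_i,e\rangle=1/\chi_w$. The symmetric orthogonal matrix

$$R_i=\frac{2(e+u_i)(e+u_i)^\top}{\|e+u_i\|^2}-I$$

exchanges $e$ and $u_i$. Put $Q=\sum_iW_iR_i$. By (1), its operator norm is at most $\chi_w$.

**Lemma 4 (Amplifier).** *We have $Qe=Q^\top e=\chi_we$, and $\langle v,Qv\rangle\le\frac12\chi_w\|v\|^2$ for $v\perp e$.*

*Proof.* Write $a=N/\chi_w$. Then $Qe=a\sum_iW_i^2e=\chi_we$ and $Q^\top e=a^{-1}\sum_iR_iu_i=\chi_we$.

Let $v\perp e$. Since $e+u_i=(I+aW_i)e$, there are scalars $t_i$ with

$$(aW_i-R_i)v=(I+aW_i)(v-t_ie).$$

This vector has norm at least $\|v\|$, because $W_i\succeq0$. Summing the squared norms gives

$$N\|v\|^2\le\sum_i\|aW_iv-R_iv\|^2=2N\|v\|^2-2a\langle v,Qv\rangle .\qquad∎$$

### Inserting a Vector Field

We use the following dimension-free extension theorem.

**Fact 1 (Wells 1973; Le Gruyer 2009).** *Let $S$ be a subset of a Euclidean space, with a value $p(z)$ and a vector $P(z)$ given at each $z\in S$. Suppose that for all $z,z'\in S$,*
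$$|p(z')-p(z)-\langle P(z),z'-z\rangle|\le\Lambda\|z'-z\|^2,\qquad\|P(z')-P(z)\|\le\Lambda\|z'-z\|.$$
*Then $p$ extends to the whole space with a $5\Lambda$-Lipschitz gradient that equals $P$ on $S$.*

Let $\Lambda\ge1$. For $i\in\mathbb Z_N$, let $V_i:\mathbb R^m\to\mathbb R^m$ be $\Lambda$-Lipschitz, bounded in norm by one, and zero for $\|y\|\ge3$. Put $V=\sum_iV_i$. For $z\in\mathbb R^{N\times m}$, write $y=z^\top e$ and $z_\perp=z-ey^\top$. Let $\nu_i$ be the unit vector along $u_i-e/\chi_w$, which is orthogonal to $e$.

Prescribe value zero and gradient $\nu_iV_i(y)^\top$ at every point $ey^\top$. Prescribe value zero and gradient zero where $\|z\|\ge4$. These data agree on the overlap and satisfy Fact 1:

- Between two points $ey^\top$ and $ey'^\top$, the Taylor remainder vanishes because $\nu_i\perp e$, and the gradients differ by at most $\Lambda\|y-y'\|$.
- Any other pair that involves a nonzero gradient is at distance at least one, and that gradient has norm at most one.

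Let $p_i$ be the extension. It depends on no map other than $V_i$. Its gradient vanishes for $\|z\|\ge4$, so $\|\nabla p_i\|\le20\Lambda$ everywhere.

Given $g^0\in\mathbb R^N$ and $\delta_0,b,s>0$, define the client losses on $\mathbb R^{N\times m}$ by

$$f_i(x)=\langle G_i,x\rangle+\tfrac12\langle x,(I-\delta_0R_i)x\rangle-bs^2p_i(x/s),\qquad (G_i)_{jl}=g^0_{i-j}. \tag{5}$$

They satisfy (2) with $D=I$ whenever $\delta_0+5\Lambda b\le\delta$. With $z=x/s$,

$$\nabla f_i(x)=G_i+s\,h_i(z),\qquad h_i(z)=(I-\delta_0R_i)z-b\nabla p_i(z).$$

Define

$$H(z)=\sum_iW_ih_i(z),\qquad C_0=20\Lambda\sqrt N,\qquad c_w=\frac{\sqrt{\chi_w^2-1}}{N},\qquad\lambda=1-\delta_0\chi_w .$$

**Lemma 5 (Slow and fast components).** *If $\lambda\ge0$, then for every $z$,*

$$\big\|H(z)^\top e-\lambda y+bc_wV(y)\big\|\le C_0b\|z_\perp\|, \tag{6}$$

$$\langle z_\perp,H(z)\rangle\ge\tfrac12\|z_\perp\|^2-C_0b\|z_\perp\|. \tag{7}$$

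*If $\lambda=0$, then also $\|H(z)\|\le2\|z_\perp\|+C_0b$.*

*Proof.* We have $H(z)=(I-\delta_0Q)z-bP(z)$, where $P=\sum_iW_i\nabla p_i$. By (1), $P$ is bounded by $C_0$ and is $C_0$-Lipschitz. Moreover

$$\langle W_ie,\nu_i\rangle=\frac{\chi_w}{N}\sqrt{1-\chi_w^{-2}}=c_w,$$

so $P(ey^\top)^\top e=c_wV(y)$.

By Lemma 4, $I-\delta_0Q$ acts as $\lambda$ on $e$ and preserves $e^\perp$. On $e^\perp$, its quadratic form is at least half the squared norm. Its operator norm is at most two. All three claims follow. ∎

## Appendix D: Universality

### A Trapping Region

Fix $V,y_{\rm in},\theta$ as in Definition 2. Multiply $V$ by a small positive constant and by a Lipschitz cutoff that equals one for $\|y\|\le2$. This only rescales $h$ and $\theta$, so we may assume that $V$ meets the conditions of Appendix C. Take $V_0=V$ and $V_i=0$ otherwise. By compactness, we may decrease $\theta<1$ so that

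$$\langle V(y),y\rangle\le-2\theta\qquad\text{whenever }1-\theta\le\|y\|\le1.$$

Given $w$ with $\delta\chi_w>1$, set $\delta_0=1/\chi_w$, so that $\lambda=0$. Choose $b_0>0$ with

$$\delta_0+5\Lambda b_0\le\delta,\qquad4C_0b_0\le1,\qquad8C_0^2b_0\le\theta c_w .$$

Put $\omega=\min\{\theta c_w/2,\,C_0/4\}$. For $b\le b_0$, define the tube

$$\mathcal U=\{z:\|y\|\le1,\ \|z_\perp\|\le4C_0b\}.$$

**Lemma 6 (Trapping).** *Let $z\in\mathcal U$ and*
$$z^+=z-t\big(H(z)+\xi\big),\qquad\|\xi\|\le\omega b,\qquad0<t\le\min\{1/100,\theta/2\}. \tag{8}$$
*Then $z^+\in\mathcal U$, and $y^+=y+tbc_w(V(y)+\xi')$ with $\|\xi'\|\le\theta$.*

*Proof.* The formula for $y^+$ follows from (6), since $4C_0^2b^2+\omega b\le\theta bc_w$. Put $t'=tbc_w\le\theta/2$. If $\|y\|\le1-\theta$, then $\|y^+\|\le1-\theta+2t'\le1$. Otherwise $\|y^+\|^2\le\|y\|^2-2t'\theta+4t'^2\le1$.

On $\mathcal U$ we have $\|H(z)\|\le9C_0b$, so $\|H(z)+\xi\|\le10C_0b$. If $\|z_\perp\|\le3C_0b$, this gives $\|z_\perp^+\|\le4C_0b$. Otherwise (7) gives $\langle z_\perp,H(z)+\xi\rangle\ge\frac34C_0^2b^2$. Hence

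$$\|z_\perp^+\|^2-\|z_\perp\|^2\le\big(-\tfrac32t+100t^2\big)C_0^2b^2\le0.\qquad∎$$

We take $\Pi x=x^\top e/s$ and start $z$ in a small neighborhood of $ey_{\rm in}^\top$, which is interior to $\mathcal U$. It remains to verify (8) for each algorithm, with $t$ a fixed multiple of $\eta_r$.

### Proof of Theorem 2(a)

Each listed rule has a zero $g^0$ at which $\nabla A(g^0)=aw$, with $a>0$ and $\delta\chi_w>1$. For $C^1$ rules this follows from Lemma 1 and the implicit function theorem. For $A=T$ it follows from Lemma 1. For soft trust, use the zero given in Appendix A.

Take $b=b_0$. By symmetry of $A$, we have $F(sz)=as\,(H(z)+o(1))$ uniformly on $\mathcal U$ as $s\to0$. For small $s$ and $\bar\eta$, (8) holds with $t=a\eta_r$ and $r_0=0$. ∎

### Proof of Theorem 2(b)

Take $w=(1,0,\dots,0)$, so that $\chi_w=\sqrt N$. Let $s=\iota\epsilon/b$, with $\iota>0$ chosen below. Put $g^0_0=0$, and split the other entries of $g^0$ equally between $\pm10s$.

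On $\mathcal U$ we have $\|h_i(z)\|\le4$. In entry $(j,l)$, each client $i\ne j$ therefore has a gradient of magnitude at least $6s$, with the sign of its offset. The values of $\psi$ for these clients sum to $O(\epsilon/s)=O(b/\iota)$.

Client $j$ has gradient $sH(z)_{jl}$, of magnitude at most $9C_0\iota\epsilon$. Since $|\psi(t)-t/\epsilon|\le t^2/\epsilon^2$, we obtain

$$F(sz)=\frac{s}{N\epsilon}\Big(H(z)+b\cdot O\big(\iota+b/\iota^2\big)\Big).$$

Choose $\iota$, and then $b\le b_0$, so that the error term has norm at most $\omega b/2$. By Lemma 3, (8) holds for small $\bar\eta$, with $t=K\eta_r/(N\epsilon)$ and $r_0=0$. ∎

**Remark (Size of the motion).** In this instance, the simulated ball has radius $s$ in parameter space, and all gradient entries on the tube are at most $14s$ in magnitude. The motion is thus a constant fraction of the heterogeneity per coordinate.

### Proof of Theorem 2(c)

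**The instance.** Let $g^0$ have $N/5$ entries of magnitude $1+\iota$ and $4N/5$ entries of magnitude one. Balance the signs within each group. Let $g^1$ be obtained by exchanging the two magnitudes.

We use an active block $x$ with losses (5) and $b=b_0$. We add a passive block $x'\in\mathbb R^{N\times m}$ with losses $\frac12\|x'\|^2+\sum_{j,l}g^1_{i-j}x'_{jl}$. Call a client *loud* on a coordinate if its offset there has magnitude $1+\iota$. Each client is loud on exactly half of the $2Nm$ coordinates.

Define

$$\psi_\vartheta(g,v)=\frac{g}{\sqrt{\vartheta v+(1-\vartheta)g^2}+\epsilon},\qquad\vartheta\in[0,1].$$

This function is odd in $g$. Near $|g|=v=1$, it is smooth and has a positive derivative in $g$. Let $\phi_i=2$ for the loud entries of $g^0$ and $\phi_i=1/2$ for the others. Let $\sigma^2$ be the mean square of $g^0$. Set

$$a_i=\frac{\phi_i}{NK}\sum_{k=1}^K\partial_g\psi_{\beta_2^k}(g_i^0,\sigma^2),\qquad a=\sum_ia_i,\qquad w_i=a_i/a .$$

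As $\iota\to0$, the vector $w$ tends to $\phi/\sum_i\phi_i$. Hence

$$\chi_w\to\frac{\sqrt{\frac15\cdot4+\frac45\cdot\frac14}}{\frac15\cdot2+\frac45\cdot\frac12}=\frac54 .$$

The condition $\kappa>9$ means $\delta>4/5$. So we can fix $\iota>0$ with $\delta\chi_w>1$, and we use this $w$ in (5). Below, $\bar\eta\le s^2$, and implied constants do not depend on $r$, $s$ or the step sizes.

**The trust coefficients stay fixed.** Suppose that $z\in\mathcal U$ and $\|x'\|_\infty\le s$ at the start of every round up to $r$. Suppose also that all earlier corrections satisfy $\|\Delta\|_\infty\le C_1s\le1$, where $C_1$ is chosen below.

Local directions are then bounded. In a given coordinate, the local gradients of client $i$ are within $O(s^2)$ of their value $g_i$ at the start of the round, and $g_i$ is within $O(s)$ of its offset. The synchronized second moment equals $(1-\beta_2^{rK})\tilde v$, where $\tilde v$ is within $O(s)$ of the mean square offset. The Adam direction at step $k$ is therefore

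$$\psi_{\vartheta_{r,k}}(g_i,\tilde v)+O(s^2),\qquad\vartheta_{r,k}=\frac{\beta_2^k(1-\beta_2^{rK})}{1-\beta_2^{rK+k}}=\beta_2^k+O(\beta_2^{rK}).$$

Up to errors $O((1+C_1)s)$, the scores of a client satisfy

$$\text{loud scores}\ \ge\ \frac{(1-\rho)(1+\iota)^2}{1+\iota+\epsilon}\ >\ \frac{1-\rho}{1+\epsilon}\ \ge\ \text{other scores}.$$

For small $s$, each client thus amplifies exactly its loud coordinates.

**The correction averages the field.** In each coordinate it follows that

$$\Delta^r=\rho\bar\phi\,\Delta^{r-1}+(1-\rho)B^r,\qquad B^r=\frac1{NK}\sum_{i,k}\phi_i\,\psi_{\vartheta_{r,k}}(g_i,\tilde v)+O(s^2). \tag{9}$$

Here $\phi_i$ is the coefficient of client $i$ in that coordinate. Its mean $\bar\phi$ is $0.8$ on the active block and $1.7$ on the passive block, so $\rho\bar\phi\le0.85$.

By oddness and sign balance, the sum in (9) vanishes when the $g_i$ equal their offsets, for every $\tilde v$ and $\vartheta_{r,k}$. So $B^r=O(s)$, with a constant independent of $C_1$. For large $C_1$, the bound $\|\Delta^r\|_\infty\le C_1s$ is therefore preserved. In particular, $z$ and $x'/s$ move by $O(\bar\eta)$ per round.

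On the active block, Taylor expansion in $g$ gives

$$B^r=as\big(H(z^r)+O(s+\beta_2^{rK})\big).$$

We unroll (9) and use $\|H(z^{r-n})-H(z^r)\|=O(n\bar\eta)$. With $\mu=\max\{\beta_2^K,0.85\}<1$, this gives

$$\Delta^r=\frac{(1-\rho)as}{1-0.8\rho}\Big(H(z^r)+O\big(s+(r+1)\mu^r\big)\Big).$$

On the passive block, the same calculation gives $\Delta^r=a'\big(x'^r+s\,O(s+(r+1)\mu^r)\big)$ for a constant $a'>0$.

**Closing the induction.** Choose $s$ small and $r_0$ large so that, for $r\ge r_0$, the active error has norm at most $\omega b$ and the passive error is at most $s/2$ per entry. Start with $\|x'\|_\infty<s/2$. Then choose $\bar\eta$ so small that the first $r_0$ rounds preserve our hypotheses and leave $y$ within $\theta$ of $y_{\rm in}$.

Each round moves the model by $-K\eta_r\Delta^r$. For $r\ge r_0$ and small $\bar\eta$, the active block thus satisfies (8). If also $Ka'\bar\eta\le1$, each passive entry is replaced by a convex combination of itself and a number in $[-s/2,s/2]$. Hence the hypotheses hold in every round, and Lemma 6 gives (3). ∎

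### Failure of Convergence

For the last claim of Theorem 2, let $J$ be the rotation by a right angle in $\mathbb R^2$. Take

$$V(y)=(1-4\|y\|^2)y+Jy,\qquad\|y_{\rm in}\|=1/2,\qquad\theta=1/100.$$

The radial component of $V$ exceeds $0.08$ at radii in $[0.4,0.45]$, and is below $-0.1$ at radii in $[0.55,0.6]$. After decreasing $\bar\eta$, (3) keeps $\|y^r\|$ in $[0.4,0.6]$ for $r\ge r_0$. On this annulus the tangential component is at least $0.4$. Each round therefore increases the angle by at least a constant times $\eta_r$. Since $\sum_r\eta_r=\infty$, the iterates circle forever. ∎

## Appendix E: Hardness

### Proof of Theorem 3

The following result is stated with the cube rescaled, so that the normalized Euclidean norm becomes the ordinary one.

**Fact 2 (Ganor, Karthik, and Pálvölgyi 2021).** *There are constants $\Lambda_0,\theta_0>0$ with the following property. Two players hold $\Lambda_0$-Lipschitz self-maps $P_0$ and $P_1$ of $[0,n^{-1/2}]^n$. Finding $\hat y$ with $\|P_1(P_0(\hat y))-\hat y\|\le\theta_0$ has bounded-error randomized communication complexity $2^{\Omega(n)}$.*

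**Encoding.** Let $\pi$ be the projection onto the cube. Put $m=2n$, write $y=(y',y'')$, and define

$$V_0(y)=\varphi(y)\,\big(0,P_0(\pi y')\big),\qquad V_1(y)=\varphi(y)\,\big(P_1(\pi y''),0\big).$$

Here $\varphi(y)$ is $3-\|y\|$ clipped to $[0,1]$. All other $V_i$ are zero. These maps meet the conditions of Appendix C with $\Lambda=\Lambda_0+1$.

Let $\theta=\min\{1/2,\theta_0/\Lambda\}$, and suppose $\|y-V(y)\|\le\theta$. Then $\|y\|\le\sqrt2+\frac12<2$, so $\varphi(y)=1$. Projection is nonexpansive, so both $\|\pi y'-P_1(\pi y'')\|$ and $\|\pi y''-P_0(\pi y')\|$ are at most $\theta$. Hence $\hat y=\pi y'$ solves the problem in Fact 2.

**Parameters.** Since $\delta\chi>1$, we have $c_*:=\sqrt{\chi^2-1}/(2N)>0$. Choose $b\in(0,1)$ with

$$1/\chi+5\Lambda b\le\delta,\qquad(2+4C_0+2C_0^2)\,b\le\theta c_* .$$

By Lemma 1, $T$ has a zero $g^0$ with gradient $w$ such that $c_w\ge c_*$ and $\chi_w>\chi(1-bc_*)$. Set $\delta_0=(1-bc_w)/\chi_w$. Then $\lambda=bc_w$ and $\delta_0\chi<1$. In particular, the losses (5) satisfy (2).

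**All approximate rest points are near the origin.** The shift identity, (4), and $T(g^0)=0$ give, for every $x$,

$$\|\mathcal T(x)-x\|\le\chi\max_i\|\delta_0R_ix+bs\nabla p_i(x/s)\|\le\delta_0\chi\|x\|+C_0bs .$$

Put $Z=(C_0b+b^2)/(1-\delta_0\chi)$ and $\zeta_0=sb^2$. Every $x$ with $\|\mathcal T(x)\|\le\zeta_0$ then has $\|x\|\le sZ$. Also, $x\mapsto x-\mathcal T(x)$ maps this ball into itself. By Brouwer's theorem, the ball contains a rest point.

**Linearization.** For $\|z\|\le Z$, the sum $\sum_i\|h_i(z)\|^2$ is bounded independently of $m$ and $s$. Apply $T(g^0+v)=\langle w,v\rangle+o(\|v\|)$ in each entry, using symmetry, and sum the squared errors. This gives

$$\mathcal T(sz)=s\big(H(z)+o(1)\big)\qquad(s\to0),$$

uniformly in $m$, in $z$ and in the maps $P_0,P_1$. Fix $s\le1/Z$ so that the $o(1)$ term has norm at most $b^2$. None of the parameters depends on $n$, and $\|\nabla f_i(0)\|_\infty\le\|g^0\|_\infty+20\Lambda bs=:G$.

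**Decoding.** If $\|\mathcal T(sz)\|\le\zeta_0$, then $\|H(z)\|\le2b^2$. By (7), $\|z_\perp\|\le(2C_0+4)b$. By (6),

$$bc_w\|y-V(y)\|\le2b^2+C_0(2C_0+4)b^2\le bc_w\theta .$$

So $y$ yields a solution of the problem in Fact 2.

The first player simulates client 0, and the second simulates client 1. Both simulate the server and the remaining clients, whose losses are public. They exchange only the messages of clients 0 and 1.

Take $n=\lfloor d/(2N)\rfloor$, and give client $i$ the loss $\frac12t^2+g_i^0t$ on each leftover coordinate $t$. Fact 2 gives the bound $2^{cd/N}$. For the Adam rule with odd $N$, Lemma 2 converts a sufficiently small constant bound on $\|F(x)\|$ into $\|\mathcal T(x)\|\le\zeta_0$. ∎

### Proof of Theorem 4

**Fact 3 (Deligkas et al. 2022).** *The following problem, Pure-Circuit, is PPAD-complete. We are given $m$ nodes, each the output of exactly one gate, and must assign them values in $\{0,1,\bot\}$ that satisfy all gates. There are two types of gate.*

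- *A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.*
- *A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.*

**Affine encoding.** Let $[t]$ denote $t$ clipped to $[0,1]$. Give each node $l$ an affine function $\ell_l(y)$. For the output of a NOR gate with inputs $u,v$, use $2-4y_u-4y_v$. For the outputs of a PURIFY gate with input $u$, use $4y_u-1$ and $4y_u-2$. Suppose

$$\big|y_l-[\ell_l(y)]\big|\le1/10\quad\text{for all }l. \tag{10}$$

Read $y_l\le1/10$ as $0$, read $y_l\ge9/10$ as $1$, and read other values as $\bot$. Since all $y_l\ge-1/10$, substitution shows that the NOR conditions hold and that pure inputs to PURIFY are copied. Also, the first PURIFY output is $1$ if $y_u\ge1/2$, and the second is $0$ otherwise. So it suffices to solve (10).

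**The losses.** Fix a positive rational $b_1\le1/100$ with $N^{-1/2}+10b_1\le\delta$. Put

$$b=b_1/m,\qquad\lambda=b^2/N,\qquad\iota=\lambda/100,\qquad Z=2\sqrt N/\lambda .$$

Take the matrices $R_i$ for $w=(1,0,\dots,0)$. Every entry in row $i$ of $(1-\lambda)R_i/\sqrt N$ equals $(1-\lambda)/N$. Round the entries outside row and column $i$ to obtain a rational symmetric matrix $E_i$ with operator norm at most $(1-\lambda/2)/\sqrt N$.

Let $g^0_0=0$. Split the other entries of $g^0$ equally between $\pm\Gamma$, where $\Gamma=\lceil4Z\rceil+3$, and define $G_i$ as in (5).

The variables are $x\in\mathbb R^{N\times m}$ and $q\in\mathbb R^m$. With $x_1$ denoting row 1, put $a_l(x)=\ell_l(x_1)+x_{0l}-x_{1l}$. The Jacobian of $a$ has operator norm at most $10\sqrt m$. Define

$$f_i(x,q)=\langle G_i,x\rangle+\tfrac12\langle x,(I-E_i)x\rangle+\tfrac12\|q\|^2-b\langle q,a^{(i)}(x)\rangle .$$

Here $a^{(0)}=a$. For half of the other clients $a^{(i)}\equiv0$, and for the rest $a^{(i)}\equiv\mathbf 1$. Each Hessian differs from $I$ by at most $N^{-1/2}+10b\sqrt m\le\delta$ in operator norm.

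**Small medians solve the circuit.** Let $M_x$ and $M_q$ be the coordinate-wise medians of the client gradients. Then $M_q=q-b[a(x)]$. Whenever $\|q\|_\infty\le2b$, inequality (4) for the median gives

$$\|M_x-x\|\le(1-\lambda/2)\|x\|+20\sqrt N\,b^2m\le(1-\lambda/2)\|x\|+\sqrt N/2 . \tag{11}$$

Suppose all entries of $M_x$ and $M_q$ are at most $\iota$ in magnitude. Then $\|q\|_\infty\le2b$ and $\|M_x\|\le\iota\sqrt{Nm}\le\sqrt N/2$. So (11) gives $\|x\|\le Z$.

Each entry of each $x$-gradient is now within $2Z+1$ of its offset. By the choice of $\Gamma$, the median in row $j$ is the gradient of client $j$. With $y_l=N^{-1}\sum_jx_{jl}$, we obtain

$$\big|x_{jl}-(1-\lambda)y_l-bq_l\,\mathbb 1\{j=0\}\big|\le\iota .$$

Averaging over $j$ gives $|y_l-q_l/b|\le1/100$. The bound on $M_q$ gives $|q_l/b-[a_l(x)]|\le1/100$. Hence $|y_l|\le2$, and

$$|x_{jl}-y_l|\le2\lambda+2b^2+\iota\le3b^2.$$

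It follows that $|a_l(x)-\ell_l(y)|\le30b^2$. Together these bounds prove (10).

**From medians to the Adam rule.** Let $S=\lceil N\epsilon/\iota\rceil$, and give the clients the losses $S^2f_i(\cdot/S)$. They have the same Hessians, and rational coefficients of polynomial length. If $\|F\|_\infty\le1/(2N)$ at the point $S(x,q)$, then Lemma 2 bounds all entries of $M_x$ and $M_q$ by $\iota$. This solves the circuit.

It remains to show that a rest point exists. By Lemma 2, $S^{-1}\mathcal T(S(x,q))$ differs from $(M_x,M_q)$ by at most $\iota$ in each entry. By (11) and the formula for $M_q$, the map

$$(x,q)\mapsto(x,q)-S^{-1}\mathcal T(S(x,q))$$

sends the set $\{\|x\|\le Z,\ \|q\|_\infty\le2b\}$ into itself. Brouwer's theorem gives a rest point. ∎

## Appendix F: Limitations and Future Work

**Scope of the Threshold.** The threshold is exact for finding rest points of monotone rules, and for the convergence of Local Adam with odd $N$. We do not settle the behavior of Local Adam at $\kappa=\kappa_N$. For FedACT we prove only that $\kappa>9$ suffices for universality. Rankings that change during training may lower this value.

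**Worst-Case Instances.** The instances are constructed, and we report no experiments. The constants $\bar\eta$ and $\zeta_0$ may be very small and may depend on $\epsilon$. The FedACT trajectories stay in a region that is small relative to the heterogeneity, so they are consistent with neighborhood guarantees. The losses in Theorems 2 and 3 have Lipschitz gradients but are in general not quadratic.

**Theoretical Assumptions.** We do not treat gradient noise, client sampling or weight decay. Control variates that equalize client gradients before the coordinate-wise step also fall outside Definition 1. It would be useful to determine how much each of these lowers the effective trust concentration.
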